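\documentclass[11pt, journal, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On Non-Interactive Simulation from Full-Support Sources with Nearly Linear Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In non-interactive source simulation (NISS), two agents observe the two halves of a memoryless source $(X^d,Y^d)$ and use private randomness, but no communication, to approximate a target distribution. For every finite source of full support and all fixed finite output alphabets, inner and outer bounds on the set of feasible targets are obtained which involve only blocklength $d$ and lie within $O((\log d)^c/d)$ of each other, where $c$ is an absolute constant. Thus $O(\varepsilon^{-1}\log^c(1/\varepsilon))$ samples suffice for accuracy $\varepsilon$. The best previous bound was polynomial in $1/\varepsilon$ with a source-dependent exponent. By a lower bound of Wang for certain binary sources, the exponent one is optimal for the class of full-support sources. The proof combines Fourier estimates on product spaces with vector balancing and a random hashing of the coordinates.
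\end{abstract}

\section{Introduction}

In the NISS problem, Alice observes $X^d$ and Bob observes $Y^d$, where the pairs $(X_i,Y_i)$ are independent with common distribution $P_{X,Y}$. Each agent outputs one symbol. A target $Q_{U,V}$ is feasible if the joint distribution of the outputs can be brought arbitrarily close to it as $d$ grows. The problem goes back to the study of common information \cite{GK,Wit}, and it describes how well agents can coordinate using only noisy shared randomness. The main obstacle to describing the feasible set is that $d$ is unbounded.

One line of work gives necessary conditions for feasibility, using maximal correlation \cite{Wit}, hypercontractivity \cite{KA}, and Fourier analysis \cite{YT}. Shirani and Heidari \cite{SH} considered binary sources and finite output alphabets. They decomposed the feasible set into star-convex pieces, gave inner and outer bounds in terms of the extreme points of these pieces \cite[Theorem 1]{SH}, and bounded the supporting hyperplanes in closed form \cite[Theorem 2]{SH}; see also \cite{SS}. The extreme points are themselves defined by a limit in $d$, and the gap between the bounds is not estimated.

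A second line bounds the number $N(\varepsilon)$ of samples needed to approximate every feasible target within $\varepsilon$. Computable bounds were found in \cite{GKS,DMN}, and a bound $\exp(\mathrm{poly}(1/\varepsilon))$ in \cite{GKR}. Recently, Wang \cite{Wang} proved $N(\varepsilon)\le C_P(|\mathcal U||\mathcal V|/\varepsilon)^{A_P}$ for every finite source, with $A_P$ depending on the source. The same paper proves $N(\varepsilon)=\Omega(1/\varepsilon)$ for some doubly symmetric binary sources, and leaves the optimal exponent open.

In this paper, we consider finite sources with $P_{X,Y}(x,y)>0$ for all $x,y$, and fixed finite output alphabets. No symmetry is assumed. Under these assumptions, the contributions are as follows:
\begin{itemize}[leftmargin=*]
\item Inner and outer bounds on the feasible set, at any prescribed output marginals, with gap $O((\log d)^c/d)$ (Theorem \ref{th:1}). They determine the supporting hyperplanes of \cite{SH} to the same accuracy.
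\item The bound $N(\varepsilon)=O(\varepsilon^{-1}\log^c(1/\varepsilon))$ (Theorem \ref{th:1}). In the worst case over these sources, it is optimal up to the logarithmic factor.
\item An exact inner bound: mixing a feasible target of full rank with the product of its (positive) marginals, with weight $O((\log d)^c/d)$ on the latter, makes it exactly attainable at blocklength $d$ (Theorem \ref{th:2}).
\end{itemize}
Unlike the bound of \cite{Wang}, ours does not cover sources with zero entries, and its constant is not claimed to be polynomial in the output alphabet sizes.

Several ingredients have precedents. The hashing step is a discrete relative of the random projection in \cite{GKR}. Revealing coordinates along a martingale is in the spirit of stochastic localization \cite{Eldan} and of the diffusions in \cite{EMR,Wang}. We also use the floating-variable method of discrepancy theory \cite{BF,BG}, and a form of outlier removal \cite{DV}.

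{\em Notation:} We write $[d]=\{1,\dots,d\}$, $\Delta_{\mathcal U}$ for the probability simplex on $\mathcal U$, and $\one_z$ for the point mass at $z$. As in \cite{SH}, $d_{TV}$ is the $\ell_1$ distance. Other unmarked norms are Euclidean norms of vectors or arrays. Subscripts $X,Y$ on a measure denote its marginals, and $e_j$ is the $j$th unit vector.

\section{Problem Formulation and Preliminaries}

\begin{Definition}[\textbf{Feasible Distributions}]
A strategy of length $d$ is a pair of maps $f:\mathcal X^d\to\Delta_{\mathcal U}$, $g:\mathcal Y^d\to\Delta_{\mathcal V}$. Its output distribution is the matrix $\E[f(X^d)g(Y^d)^\top]$. The set of these distributions is $\cP_d$, and the feasible set $\cP$ is the closure of $\bigcup_d\cP_d$. The subsets with marginals $Q_U,Q_V$ are $\cP_d(Q_U,Q_V)$ and $\cP(Q_U,Q_V)$. The least $d$ such that every element of $\cP$ is within $\varepsilon$ of $\cP_d$ is $N(\varepsilon)$.
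\end{Definition}

Put $P=P_{X,Y}$, $\mathcal Z=\mathcal X\times\mathcal Y$, and
\[
\alpha=\min_zP(z)>0,\qquad \kappa=\alpha/2,\qquad R=|\mathcal U||\mathcal V|,\qquad \omega=P-P_X\times P_Y .
\]
We work with strategies of a large length $n$ and set $\delta=n^{-1/2}$. Both $A\lesssim B$ and $A=\tO(B)$ mean $\|A\|\le C(\log n)^cB$. Here $c$ is absolute, while $C$ and the threshold for $n$ depend only on $P$ and $R$. No constant depends on the strategy.

\textbf{Perturbations of the Source:}
Let $\V,\V_X,\V_Y$ be the spaces of signed measures of total mass zero on $\mathcal Z,\mathcal X,\mathcal Y$. Let $\V_0\subseteq\V$ consist of the measures with both marginals zero, so that $\omega\in\V_0$. For $a\in\V_X$ define
\[
J_a(x,x')=\tfrac12\big(P_X(x)a(x')-a(x)P_X(x')\big),\qquad
\iota_Xa=\sum_{x,x'}J_a(x,x')(\one_{x'}-\one_x)\times P_{Y|X=x}.
\]
The marginals of $\iota_Xa$ are $(a,0)$. Define $\iota_Y$ symmetrically. Then $\iota v=\iota_Xv_X+\iota_Yv_Y$ is a projection on $\V$ with kernel $\V_0$. Call its range $\V_1$. Put
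\[
\xi_X=\iota_X(\one_X-P_X),\qquad \xi_Y=\iota_Y(\one_Y-P_Y),\qquad \xi=\xi_X+\xi_Y .
\]
With expectations under $P$, let $\sC=\E[\xi\otimes\xi]$, $\sC_{XY}=\E[\xi_X\otimes\xi_Y]$, and so on. Under the more correlated distribution $P+\kappa\omega$, the second moment of $\xi$ is
\[
\sC^+=\sC+\kappa(\sC_{XY}+\sC_{YX}).
\]

\textbf{States and Derivatives:}
A \emph{state} is a list $\mu=(\mu_1,\dots,\mu_n)$ of distributions on $\mathcal Z$ in which each coordinate is either \emph{dead} (a point mass) or \emph{live} ($\mu_i=P+\tO(\delta)$). For a strategy $(f,g)$, let
\[
\Phi(\mu)=\sum_{z^n}f(x^n)g(y^n)^\top\prod_i\mu_i(z_i)\in\mathbb R^R .
\]
This is affine in each $\mu_i$. Derivatives are taken only in live coordinates. We write $\partial_i$ for the derivative in $\mu_i$ along $\V$, $\partial_i^0$ for its restriction to $\V_0$, and $\nabla^k\Phi$ for the array of all $k$th derivatives. For an array $M$ with entries $M_{ij}\in\V\otimes\V$, put $\ip{M}{\nabla^2\Phi}=\sum_{i\ne j}\partial_i\partial_j\Phi[M_{ij}]$. Diagonal entries of $M$ are always ignored.

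\begin{Lemma}\label{lem:F}
For every strategy, every state, and all $k,l\ge0$,
\[
\sum_{|J|=l}\Big(\sum_{|I|=k,\ I\cap J=\emptyset}\|\partial_I\partial^0_J\Phi(\mu)\|^2\Big)^{1/2}\le C^{k+l}.
\]
\end{Lemma}
\begin{proof}
See Appendix \ref{app:F}.
\end{proof}

Thus derivatives are square-summable in general, and summable along $\V_0$. Let $M_{(j)}$ be the $j$th row and column of $M$, and let $\iota M$ have entries $(\iota\otimes\iota)M_{ij}$. Then
\begin{equation}\label{eq:iota}
\ip{M-\iota M}{\nabla^2\Phi}\lesssim\sum_j\|M_{(j)}\|\,\|\partial_j^0\nabla\Phi\|\lesssim\max_j\|M_{(j)}\| .
\end{equation}

A \emph{jump at $j$} is a change $\Delta$ of the state which makes $j$ dead and moves every other live coordinate by $\tO(1/n)$. Put $w_j=\delta+\sum_{k\le4}\|\partial_j\nabla^k\Phi(\mu)\|$. Lemma \ref{lem:F} gives $\sum_jw_j^2\lesssim1$.

\begin{Lemma}\label{lem:J}
Let $\Psi=\ip{A}{\nabla^k\Phi}$, where $k\le2$ and $\|A\|\le1$. For a jump at $j$,
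\[
\Psi(\mu+\Delta)-\Psi(\mu)=\nabla\Psi(\mu)[\Delta]+\tfrac12\nabla^2\Psi(\mu)[\Delta,\Delta]+\tO(\delta^2w_j),
\]
where $\Psi(\mu+\Delta)$ still includes the derivatives in $j$. The first two terms are $\tO(w_j)$ and $\tO(\delta w_j)$. Moreover, $\|\partial_j\nabla^k\Phi(\mu+\Delta)\|\lesssim w_j$.
\end{Lemma}
\begin{proof}
Let $\Delta'$ be $\Delta$ without its $j$th entry, so that $\|\Delta'\|\lesssim\delta$. We have $\Psi(\mu+\Delta)=\Psi(\mu+\Delta')+\partial_j\Psi(\mu+\Delta')[\Delta_j]$. Expand both terms to second order in $\Delta'$. The remainders are $\tO(\delta^3)$ by Lemma \ref{lem:F}, and $\partial_j\nabla^2\Psi[\Delta_j,\Delta',\Delta']\lesssim\delta^2w_j$. The bounds on the two terms follow from the same splitting of $\Delta$. The last claim holds because $\partial_j\Phi$ does not depend on $\mu_j$.
\end{proof}

\section{Shortening a Strategy}

We shorten a strategy by feeding at least half of its coordinates from a smaller pool of samples, drawn with repetition. These inputs follow the type of the pool, whose marginals are off by about $\delta$. To correct them, each agent changes about $\sqrt n$ letters, and this noise would cost $\delta$ in the output. We offset it in advance by fixing about $\sqrt n$ coordinates to constants drawn essentially from $P+\kappa\omega$. In the few directions where the constants would disturb the output, small feedback shifts cancel both the constants and the noise. The following object records those directions.

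\begin{Definition}[\textbf{Schedule}]
Let $T=\lceil\sqrt n\log n\rceil$. A schedule is a sequence $(G_s,\Pi_s)_{s\le T}$, where $G_s\subseteq[n]$, $|G_s|\ge0.9n$, and $\Pi_s$ is an orthogonal projection matrix supported on $G_s\times G_s$ with entries $\tO(1/n)$. Put
\[
p_i=\sum_{s:\,i\in G_s}\frac1{|G_s|}\lesssim\delta,\qquad W=\sum_s\frac{\Pi_s}{|G_s|}.
\]
The entries of $W$ are $\tO(\delta^3)$, its rows are $\tO(\delta^2)$, and $\|W\|\lesssim\delta$.
\end{Definition}

\begin{Lemma}\label{lem:T}
Let a strategy of length $n$ have output distribution $Q$. There are a schedule and a state $\mu$ with $T$ dead coordinates such that
\[
Q=\Phi(\mu)+\tfrac12\ip{W\otimes\sC^+}{\nabla^2\Phi(\mu)}+\tO(\delta^2).
\]
Each live coordinate has the form $\mu_i=P-\kappa p_i\omega+\sigma_i$, with $\sigma_i\in\V_1$ and $\|\sigma_i\|\le p_i/\log n+\tO(\delta^2)$.
\end{Lemma}
\begin{proof}
See Appendix \ref{app:T}.
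\end{proof}

Fix this schedule and these dead coordinates, and let $\Lambda$ be the live set. Next, we realize the right-hand side by local operations. A \emph{local kernel} $K$ is a private random modification of one agent's letters on $\Lambda$. Applying it before a strategy gives a new strategy, whose functional we call $\Phi_K$.

\begin{Definition}[\textbf{Carrying a State}]
Let $\lambda,\lambda'$ be states with live set $\Lambda$ and the fixed dead coordinates, and let $\|M\|\lesssim\delta$. A kernel $K$ carries $\lambda$ to $(\lambda',M)$ if, for every strategy,
\\\textbf{i)} $\Phi_K(\lambda)=\Phi(\lambda')+\ip{M}{\nabla^2\Phi(\lambda')}+\tO(\delta^2)$;
\\\textbf{ii)} $\nabla^2\Phi_K(\lambda)=\nabla^2\Phi(\lambda')+\tO(\delta)$.
\end{Definition}

If $K_1$ carries $\lambda$ to $(\lambda',M_1)$ and $K_2$ carries $\lambda'$ to $(\lambda'',M_2)$, then $K_1$ followed by $K_2$ carries $\lambda$ to $(\lambda'',M_1+M_2)$. To see this, apply the definition for $K_1$ to $\Phi_{K_2}$.

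The next two lemmas are stated for Alice and hold symmetrically for Bob. In both, the kernel depends on $\lambda$ only through its $X$-marginals. Put $a_0=\kappa\alpha^2/2$.

\begin{Lemma}\label{lem:N}
Let $\gamma_i\in\V_X$ satisfy $\|\gamma_i\|_\infty\le a_0p_i/3+\tO(\delta^2)$. Alice has a kernel carrying $\lambda$ to $(\lambda',M)$, where
\[
\lambda_i'=\lambda_i+\iota_X\gamma_i-\tfrac\kappa2p_i\omega,\qquad
M_{ij}=W_{ij}\big(\tfrac\kappa2\sC_{XY}-\E[\iota_X\varphi_j(X)\otimes\xi]\big).
\]
Here $\varphi_j:\mathcal X\to\V_X$ is bounded by a constant and is determined by $\gamma_j$ and $p_j$.
\end{Lemma}

\begin{Lemma}\label{lem:L}
Let $\varphi_{ij}:\mathcal X\to\V_X$ for $i\ne j$. Put $\ell_i^2=\sum_j\|\varphi_{ij}\|^2$, and assume $\sum_i\ell_i^2\lesssim\delta^2$. Alice has a kernel carrying $\lambda$ to $(\lambda',M)$, where $\lambda_i'-\lambda_i\in\V_0$ is $\tO(\ell_i)$, $M_{ij}\lesssim\|\varphi_{ij}\|$, and
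\[
(\iota M)_{ij}=\E[\iota_X\varphi_{ij}(X)\otimes\xi]+\tO(\delta\|\varphi_{ij}\|).
\]
\end{Lemma}
\begin{proof}[Proof of Lemmas \ref{lem:N} and \ref{lem:L}]
See Appendix \ref{app:K}.
\end{proof}

\textbf{Hashing into a Pool:}
Let $S\subseteq[n]$ and $m=\lfloor n/4\rfloor$. Let $Z'_1,\dots,Z'_m$ be independent samples from $P$, with type $\tau$. Call $\tau$ \emph{typical} if $\|\tau-P\|\le C\sqrt{(\log n)/n}$, with $C$ chosen so that this has probability at least $1-n^{-10}$. For $\pi:S\to[m]$ and $i\ne j$, let $\Xi_{ij}=1$ if $\pi(i)=\pi(j)$ and $\Xi_{ij}=-1/(m-1)$ otherwise. For uniform $\pi$, the variables $\Xi_{ij}$, $i<j$, are uncorrelated, with mean zero and variance $1/(m-1)$.

\begin{Lemma}\label{lem:H}
For each type $\tau$, let $h_\tau:\mathcal Z^S\to\mathbb R^R$ take values in the unit ball, and let $\Phi_\tau$ be its expectation as a function of a product measure. Put $\sC_\tau=\sum_z\tau(z)(\one_z-\tau)^{\otimes2}$. Then
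\[
\E\,h_\tau\big((Z'_{\pi(i)})_{i\in S}\big)=\E\,\Phi_\tau(\tau^S)+\tfrac12\sum_{i\ne j}\Xi_{ij}\,\E\,\partial_i\partial_j\Phi_\tau(\tau^S)[\sC_\tau]+\mathrm{err}(\pi),
\]
where the expectations are over the pool, and $\E_\pi\|\mathrm{err}(\pi)\|^2\lesssim\delta^4$.
\end{Lemma}
\begin{proof}
Let $h_\tau=\sum_Ih_\tau^I$ be the Efron--Stein decomposition \cite[Chapter 8]{OD} under $\tau^S$, and put $F^I(\pi)=\E h_\tau^I(Z'_\pi)$. This function has mean zero in each $\pi(i)$, $i\in I$, so the $F^I$ are orthogonal. By exchangeability of the pool, it depends only on which of these $\pi(i)$ coincide. Let $v_I=\E\sum_z\tau(z)h^I_\tau(z,\dots,z)$ be its value when all of them do.

The mean-zero conditions force $F^{\{i\}}=0$ and $F^{\{i,j\}}=\Xi_{ij}v_{\{i,j\}}$. These give the displayed terms. For $|I|=3$, they force the value $-v_I/(m-1)$ when exactly two indices coincide and $2v_I/((m-1)(m-2))$ when none do. Hence $\E_\pi\|F^I\|^2\lesssim\|v_I\|^2/m^2$. Parseval's identity for typical $\tau$, and a constant bound on each $h_\tau^I$ otherwise, give $\sum_{|I|=3}\|v_I\|^2\lesssim1$.

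For $|I|\ge4$, take an independent second pool $Z''$. Given both pools, the pairs $(Z'_{\pi(i)},Z''_{\pi(i)})$ are independent samples from their joint type. If $\hat\rho$ is the maximal correlation of that type, then $\E_\pi\|\sum_{|I|\ge4}F^I\|^2\le\E\hat\rho^4$. With probability at least $1-n^{-10}$, the joint type is within $\tO(\delta)$ of $P\times P$, and then $\hat\rho\lesssim\delta$.
\end{proof}

\begin{Lemma}\label{lem:S}
For every strategy of length $n$, some strategy of length at most $3n/4$ has the same output distribution up to $\tO(1/n)$.
\end{Lemma}
\begin{proof}
Take $Q$, $\mu$ and the schedule from Lemma \ref{lem:T}. Since $\sum_ip_i=T$ and $p_i\le T/(0.9n)$, at least $0.8n$ coordinates have $p_i\ge T/(2n)$. By Lemma \ref{lem:F} and Markov's inequality, there is a set $S\subseteq\Lambda$ with $|S|\ge n/2$ on which
\begin{equation}\label{eq:S}
p_i\ge T/(2n),\qquad \|\partial_i^0\Phi(\mu)\|+\|\partial_i^0\nabla\Phi(\mu)\|\lesssim\delta^2 .
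\end{equation}
For $i\ne j$ in $S$, put $A^X_{ij}=\partial_i\partial_j\Phi(\mu)[\E\,\xi_X\otimes\xi]$. Define $A^Y$ likewise, and let $A=A^X+A^Y$.

\emph{Step 1: a strategy for each type.} Fix real matrices $\Gamma,\Gamma'$ supported on $S\times S$, of norm $\tO(\delta)$. For typical $\tau$, let $\lambda_i=\tau$ on $S$ and $\lambda_i=P$ on $\Lambda\setminus S$. Alice applies Lemma \ref{lem:N} with $\gamma_i=(\mu_i-\lambda_i)_X$. Its hypothesis holds by Lemma \ref{lem:T} and because $\|\tau-P\|=O(p_i/\sqrt{\log n})$ on $S$. Bob then does the same for his marginals. The resulting state is
\[
\lambda_i+\iota(\mu_i-\lambda_i)-\kappa p_i\omega=\mu_i+(1-\iota)(\lambda_i-P).
\]
Next, Alice applies Lemma \ref{lem:L} with
\[
\varphi_{ij}(x)=(\tfrac12W_{ij}+\Gamma_{ij})(\one_x-P_X)+W_{ij}\varphi_j(x),
\]
and Bob does the same with $\Gamma'$. Finally, they apply $f$ and $g$, with the dead coordinates hard-wired. Alice's procedure depends on $\tau$ only through $\tau_X$, and Bob's only through $\tau_Y$. An agent whose marginal type is not that of a typical $\tau$ outputs a fixed symbol. Call the resulting functional $\Phi_\tau$.

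The four kernels carry $\lambda$ to a pair $(\mu+v,M)$. Each $v_i$ lies in $\V_0$ and equals $(1-\iota)(\lambda_i-P)$ up to $\tO(\delta^2+\|\Gamma_{(i)}\|+\|\Gamma'_{(i)}\|)$. The same bound holds for $M_{(i)}$. The terms in $\varphi_j$ cancel, so
\[
\iota M=\tfrac12W\otimes\sC^++\Gamma\otimes\E[\xi_X\otimes\xi]+\Gamma'\otimes\E[\xi_Y\otimes\xi]+\tO(\delta^2).
\]
Since $v_i\in\V_0$ and $v_i\lesssim\delta$, Lemma \ref{lem:F} gives
\[
\Phi(\mu+v)=\Phi(\mu)+\nabla\Phi(\mu)[v]+\tO(\delta^2),\qquad \nabla^2\Phi(\mu+v)=\nabla^2\Phi(\mu)+\tO(\delta).
\]
Also $\sum_i(\|\Gamma_{(i)}\|+\|\Gamma'_{(i)}\|)\lesssim1$. Combining property i), \eqref{eq:iota}, \eqref{eq:S} and Lemma \ref{lem:T}, we obtain
\begin{equation}\label{eq:mean}
\Phi_\tau(\lambda)=Q+\sum_{i\in S}\partial_i^0\Phi(\mu)[(1-\iota)(\tau-P)]+\ip{\Gamma}{A^X}+\ip{\Gamma'}{A^Y}+\tO(\delta^2).
\end{equation}
Property ii), \eqref{eq:S}, and $(\iota\otimes\iota)\sC_\tau=\sC+\tO(\delta)$ give
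\begin{equation}\label{eq:hess}
\big(\partial_i\partial_j\Phi_\tau(\lambda)[\sC_\tau]\big)_{i,j\in S}=A+\tO(\delta).
\end{equation}

\emph{Step 2: hashing.} Feed coordinate $i\in S$ with $Z'_{\pi(i)}$, and feed the coordinates in $\Lambda\setminus S$ with fresh samples. This uses at most $3n/4$ samples, and each agent sees the marginal type it needs. The sum in \eqref{eq:mean} has mean zero, since $\E\tau=P$. By Lemma \ref{lem:H}, \eqref{eq:mean} and \eqref{eq:hess}, the output distribution is
\begin{equation}\label{eq:out}
Q+\ip{\Gamma}{A^X}+\ip{\Gamma'}{A^Y}+\tfrac12\ip{\Xi}{A},
\end{equation}
up to an error whose root mean square over $\pi$ is $\tO(\delta^2)$.

\emph{Step 3: cancelling the last term.} Let $B_1,\dots,B_{R'}$ be an orthonormal basis for the span of the $R$ real component matrices of $A$. Put $\Gamma^*=-\frac12\sum_b\ip{\Xi}{B_b}B_b$, so that $\ip{\Gamma^*}{A}=-\frac12\ip{\Xi}{A}$. For a large constant $C$, the matrix $\Gamma^*$ lies in the convex hull of $\mathcal G=\{0,\pm C\delta B_1,\dots,\pm C\delta B_{R'}\}$ with probability at least $1/2$. By Markov's inequality, we can fix such a $\pi$ for which the error in \eqref{eq:out} is $\tO(\delta^2)$ for all $\Gamma,\Gamma'\in\mathcal G$. The agents privately draw $\Gamma$ and $\Gamma'$ from $\mathcal G$, each with mean $\Gamma^*$. The average of \eqref{eq:out} is then $Q$.
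\end{proof}

\section{Finite-Blocklength Inner and Outer Bounds}

\begin{Theorem}\label{th:1}
There is an absolute constant $c$ with the following property. Let $P_{X,Y}$ be a finite source of full support, and let $\mathcal U,\mathcal V$ be finite. There is a constant $C=C(P_{X,Y},|\mathcal U|,|\mathcal V|)$ such that, with $\varepsilon_d=C(\log2d)^c/d$,
\[
\cP_d(Q_U,Q_V)\ \subseteq\ \cP(Q_U,Q_V)\ \subseteq\ \big\{Q:\ d_{TV}\big(Q,\cP_d(Q_U,Q_V)\big)\le\varepsilon_d\big\}
\]
for all $d\ge1$, $Q_U\in\Delta_{\mathcal U}$ and $Q_V\in\Delta_{\mathcal V}$. In particular, $N(\varepsilon)=O(\varepsilon^{-1}\log^c(1/\varepsilon))$ as $\varepsilon\to0$.
\end{Theorem}
\begin{proof}
The first inclusion holds by definition. For the second, we may assume that $d$ is large, by increasing $C$. Apply Lemma \ref{lem:S} to a given strategy until its length is at most $d$. The lengths at which the lemma is applied exceed $d$ and decrease geometrically, so the total error is $O((\log d)^c/d)$. Since $\cP_d$ is compact, every $Q\in\cP$ is within this distance of some $Q'\in\cP_d$.

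Each agent can correct its output marginal by a maximal coupling, which changes its output with probability at most $d_{TV}(Q,Q')/2$. This gives an element of $\cP_d(Q_U,Q_V)$ within $3d_{TV}(Q,Q')$ of $Q$.
\end{proof}

\begin{Remark}
Wang \cite[Theorem 8.1]{Wang} shows that there are doubly symmetric binary sources, with small positive correlation, for which $N(\varepsilon)=\Omega(1/\varepsilon)$ with binary outputs and private randomness. These sources have full support. Hence the exponent in Theorem \ref{th:1} cannot be improved for the class, although individual sources may converge faster.
\end{Remark}

\begin{Remark}
The quantities $t^{\lambda,\pm}$ bounded in \cite[Theorem 2]{SH} are the extreme values of $\sum_{u,v}\lambda_{u,v}e_{u,v}$ over $\cP(Q_U,Q_V)$. There $\lambda$ is a probability vector, and $e_{u,v}=4Q(u,v)-2Q_U(u)-2Q_V(v)+1$ is the correlation of the $\pm1$ indicators of the outputs. By Theorem \ref{th:1}, the finite bilinear program over $\cP_d(Q_U,Q_V)$ gives both values within $4\varepsilon_d$.
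\end{Remark}

The set $\cP(Q_U,Q_V)$ is star-convex about the product distribution \cite{SH}. Along a ray towards a target of full rank, the approximation error can be removed.

\begin{Theorem}\label{th:2}
In the setting of Theorem \ref{th:1}, let $Q\in\cP(Q_U,Q_V)$ have full rank as a matrix. Let $\varsigma>0$ be its least singular value, and assume that all its marginal probabilities are at least $q>0$. If $2\varepsilon_d/(\varsigma q)\le s\le1$, then $(1-s)Q+sQ_UQ_V^\top\in\cP_d$.
\end{Theorem}
\begin{proof}
By symmetry, assume that $Q$ has full column rank. Take $Q'\in\cP_d(Q_U,Q_V)$ within $\varepsilon_d\le\varsigma/2$ of $Q$. It has a left inverse $L$ of operator norm at most $2/\varsigma$. The matrix $E=(Q-Q')L$ has zero column sums and entries of absolute value at most $sq$. Hence $K=(1-s)(I+E)+sQ_U(1,\dots,1)$ is column-stochastic, and $KQ'=(1-s)Q+sQ_UQ_V^\top$. Alice passes her output through $K$.
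\end{proof}

\section{Conclusion}
For finite sources of full support and fixed finite output alphabets, the blocklength-$d$ region approximates the feasible set at rate $1/d$, up to logarithmic factors. It remains open whether the logarithms can be removed, and whether the rate holds for sources with zero entries. For such sources $P+\kappa\omega$ is not a distribution, so the present argument does not apply.

\appendices
\section{Proof of Lemma \ref{lem:F}}\label{app:F}
Substitute the dead coordinates into $f$ and $g$. Let $f=\sum_Bf^B$ and $g=\sum_Bg^B$ be the Efron--Stein decompositions under the marginals of $\mu$. Then $\sum_B\|f^B\|_2^2\le1$, and likewise for $g$. Each live $\mu_i$ dominates $\frac\alpha2\mu_{i,X}\times\mu_{i,Y}$, so its maximal correlation is at most $\rho=1-\alpha/2$.

The derivative $\partial_I\partial_J^0\Phi$ applies a tensor product of bilinear forms to $(f,g)$. A form given by an element of $\V$ vanishes when both arguments are constant. One given by an element of $\V_0$ vanishes when either argument is constant. So $(f^B,g^{B'})$ contributes only if $B=I_1\cup J\cup D$ and $B'=I_2\cup J\cup D$, where $I_1\cup I_2=I$ and $D$ is disjoint from $I\cup J$. The contribution is at most $C^{k+l}\rho^{|D|}\|f^B\|_2\|g^{B'}\|_2$.

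Put $a(B)^2=\sum_{D\cap B=\emptyset}\rho^{|D|}\|f^{B\cup D}\|_2^2$, and define $b(B)$ from $g$ in the same way. Two applications of the Cauchy--Schwarz inequality give
\[
\sum_{I}\|\partial_I\partial_J^0\Phi\|^2\le C^{2(k+l)}3^k\sum_{|I_1|\le k}a(I_1\cup J)^2\sum_{|I_2|\le k}b(I_2\cup J)^2,
\]
with $I,I_1,I_2$ disjoint from $J$. For $\theta=(1-\rho)/2$, we have
\[
\sum_{I_1\cap J=\emptyset}\theta^{|I_1|+|J|}a(I_1\cup J)^2=\sum_B(2\theta+\rho)^{|B|}\|f^B\|_2^2\le1,
\]
and likewise for $b$. Take square roots in the previous display, sum over $J$, and apply Cauchy--Schwarz once more. \qed

\section{Proof of Lemma \ref{lem:T}}\label{app:T}

\emph{A pruning fact.} Consider an integer matrix with at most $n$ rows, a bounded number of columns, and entries of size at most $n^3$. One can delete at most $n/20$ rows so that the projection $\Pi$ onto the column space has entries at most $L/n$, where $L=O(\log n)$. Indeed, keep deleting a row with $\Pi_{ii}>L/n$. If $\Pi_{ii}=1$, the rank drops. Otherwise, the product of the nonzero eigenvalues of the Gram matrix is multiplied by $1-\Pi_{ii}$. This product is an integer between $1$ and $n^{O(1)}$, so there are $O(n(\log n)/L)$ deletions. Finally, $\Pi_{ij}^2\le\Pi_{ii}\Pi_{jj}$.

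\emph{Options and configurations.} Start from the state $(P,\dots,P)$ and perform $T$ steps. At each step we choose $(G,\Pi)$ and a probability vector of weights on \emph{options} $o=(j,z)\in G\times\mathcal Z$. An option makes coordinate $j$ dead with value $z$ and adds a prescribed vector $D_i(o)=\tO(1/n)$ to each other coordinate of $G$. The weights are revised later, and their supports only shrink. A step is \emph{undecided} while its support has more than one element. After each step we will have
\begin{equation}\label{eq:float}
\sum_{\text{steps}}(\text{size of the support}-1)\le R .
\end{equation}

A \emph{configuration} $\fa$ selects one option of positive weight from each past step. There are at most $2^R$ configurations. Each determines a state $\mu^\fa$ and a \emph{value} $\Psi^\fa(\mu^\fa)$, where
\[
\Psi^\fa=\Phi+\tfrac12\ip{W'\otimes\sC^+}{\nabla^2\Phi}.
\]
Here $W'$ is the sum of $\Pi/|G|$ over past steps, and derivatives are in the live coordinates of $\mu^\fa$. The initial value is $Q$.

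A coordinate is \emph{free} unless it occurs in an option that had positive weight at the end of its own step. At most $(R+1)T$ coordinates are not free. A free coordinate $j$ is live in every configuration, and $\mu_j^\fa-\mu_j^\fb\lesssim\delta^2$ by \eqref{eq:float}.

\emph{One step.} Call a free $j$ \emph{light} for a nonnegative quantity $q(j)$ if $q(j)\le(C_1/n)\sum_{i\text{ free}}q(i)$. We require lightness for $w_j^2$ and $\sum_{k\le2}\|\partial_j^0\nabla^k\Phi\|$ in every configuration, and for the quantities named in the proof of \eqref{eq:coh} below. There are boundedly many quantities, and none depends on the new $\Pi$. So a large constant $C_1$ excludes at most $n/40$ coordinates.

For each remaining $i$, form a row listing the components of $n^2\partial_i\Psi^\fa(\mu^\fa)$ for all $\fa$, rounded to integers. The pruning fact gives $G$ and $\Pi$, with $|G|\ge0.9n$. For $j\in G$, put $u_j=e_j-\Pi e_j$. It is orthogonal to every column and has $\ell_1$ norm $\tO(1)$. Hence
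\begin{equation}\label{eq:hedge}
\nabla\Psi^\fa(\mu^\fa)[u_j\otimes v]\lesssim n^{-2}\|v\|\qquad\text{for all }\fa\text{ and }v\in\V .
\end{equation}

Fix a reference configuration $*$. The initial weights choose $j$ uniformly from $G$ and then $z$ from $\mu_j^*+\kappa\omega$. With $v=\one_z-\mu_j^*$, put
\[
D=u_j\otimes\iota v+D^0,\qquad D^0=e_j\otimes(v-\iota v)-\frac1{|G|}\sum_{i\in G}e_i\otimes\kappa\omega .
\]
The entries of $D$ other than the $j$th are the vectors $D_i(o)$. Since $\E[v\,|\,j]=\kappa\omega$, we have $\E[\iota v\,|\,j]=0$ and $\E D^0=0$. Define the \emph{effect} of the option by
\[
E^\fa(o)=\nabla\Phi(\mu^\fa)[D^0]+\tfrac12\nabla^2\Phi(\mu^\fa)[D,D]+\frac1{2|G|}\ip{\Pi\otimes\sC^+}{\nabla^2\Phi(\mu^\fa)} .
\]
By lightness, $E^\fa(o)\lesssim\delta^2$.

The option changes the value of $\fa$ by $E^\fa(o)+\tO(\delta^3)$. To see this, note that the actual jump is $D+e_j\otimes\tO(\delta^2)$ and that $w_j\lesssim\delta$. Apply Lemma \ref{lem:J} and \eqref{eq:hedge} to $\Psi^\fa$. In the terms that remain, $\Psi^\fa$ can be replaced by $\Phi$ at cost $\tO(\delta^3)$, by lightness and $\|W'\|\lesssim\delta$. The new summand $\Pi/|G|$ of $W'$ has norm $\tO(\delta^2)$, so it can be evaluated before the jump. Deleting row and column $j$ of $W'$ costs $\tO(\delta^2w_j)$.

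Under the initial weights, $\E E^*(o)\lesssim\delta^3$. Indeed, the off-diagonal entries of $\E[D\otimes D]$ are $\tO(n^{-2})$, so \eqref{eq:iota} lets us replace $D$ by $u_j\otimes\iota v$. Moreover $\E[\iota v\otimes\iota v\,|\,j]=\sC^++\tO(\delta)$, and $\sum_{j\in G}u_ju_j^\top$ equals $-\Pi$ off the diagonal. Thus the mean of the second term cancels the third, up to $\tO(\delta^3)$.

\emph{Revising the weights.} Attach the vector $E^*(o)$ permanently to each new option. Consider all weights on the undecided steps and the new step, within the present supports, that preserve the weighted sum of the attached vectors. They form a polytope, each of whose vertices satisfies \eqref{eq:float}. Move to a random vertex whose mean is the present point.

The steps are divided into $\tO(1)$ blocks, specified below. At the end of each block, decide every undecided step at random according to its weights. This changes the weighted sum by $\tO(\delta^2)$.

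\emph{Effects agree across configurations.} We claim that
\begin{equation}\label{eq:coh}
E^\fa(o)-E^\fb(o)\lesssim\delta^3 .
\end{equation}
Fix bases of $\V_1$ and $\V_0$, and regard $\Phi^\fa=\Phi(\mu^\fa+\cdot)$ as a polynomial in the displacements of the free coordinates. For such a polynomial $\Theta$, obtain $\Theta^\sharp(y_1,y_0)$ by replacing each coefficient by its norm, each $\V_1$-variable by $y_1$, and each $\V_0$-variable by $y_0$. By Lemma \ref{lem:F} and Cauchy--Schwarz, $(\Phi^\fa)^\sharp(\varrho\delta,\varrho)\le4$ for a small constant $\varrho>0$.

Let $\zeta=\tO(1/n)$ bound the basis coordinates of a jump away from $j$, and let $C_0$ bound them at $j$. Put $\theta=\zeta+C_0C_1/n$. Blocks have length $\lfloor\varrho\delta/(4\theta)\rfloor$, except that the last may be shorter. At the $t$th step of a block, put $y^t=(\varrho\delta/2-t\theta,\varrho/2-t\theta)$. Adding a scalar to $y^t$ will mean adding it to both entries.

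For each $\Theta$ of the form $\Phi^\fa$ or $\Phi^\fa-\Phi^\fb$, we require lightness for $(\partial_j\Theta)^\sharp(y^t+\zeta)$, summed over the basis directions. The sum of this quantity over $j$ is the derivative at $\zeta$ of the convex function $x\mapsto\Theta^\sharp(y^t+x)$. So, if $\Theta'$ is the translate of $\Theta$ by the jump, then on the remaining free variables
\begin{align}
(\Theta'-\Theta)^\sharp(y^t)&\le\Theta^\sharp(y^t+\zeta)-\Theta^\sharp(y^t)+C_0(\partial_j\Theta)^\sharp(y^t+\zeta)\nonumber\\
&\le\Theta^\sharp(y^{t-1})-\Theta^\sharp(y^t).\label{eq:maj}
\end{align}
For $\Theta=\Phi^\fa$, convexity bounds this by $8\theta/(\varrho\delta)\lesssim\delta$. Hence two configurations that differ only at the present step have $(\Phi^\fa-\Phi^\fb)^\sharp(y^t)\lesssim\delta$.

Suppose that they then receive the same option at a later step. If the two jumps were equal, \eqref{eq:maj} would show that this majorant does not increase from one step to the next. The jumps differ only by $\tO(\delta^2)$ at $j$, which adds $\tO(\delta^2)(\partial_j\Phi^\fa)^\sharp(y^t+\zeta)\lesssim\delta^3$. So the bound $\tO(\delta)$ persists through the block. Any two configurations differ in at most $R$ steps, so $\Theta=\Phi^\fa-\Phi^\fb$ always satisfies $\Theta^\sharp(\varrho\delta/4,\varrho/4)\lesssim\delta$.

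Finally, we require lightness for
\[
q(j)=\|\partial_j^0\Theta(0)\|+n^{-1}\sum_i\|\partial_i\partial_j\Theta(0)\| .
\]
The majorant bound gives $\sum_jq(j)\lesssim\delta$. Since $E^\fa(o)-E^\fb(o)\lesssim q(j)+n^{-1}\sum_iq(i)$, this proves \eqref{eq:coh}.

\emph{The final state.} After the last block, one configuration remains. Each of its initial segments was a configuration at the corresponding time. By \eqref{eq:coh}, its value is $Q$ plus the sum of its attached vectors, up to $\tO(T\delta^3)$. That sum is $\tO(T\delta^3)+\tO(\delta^2)$, by the bound on the initial means and the rule for revising weights. This proves the expansion of $Q$, whatever the random choices were.

For live $i$ we have $\mu_i=P-\kappa p_i\omega+\sigma_i$, with $\sigma_i=-\sum_s(\Pi_s)_{ij_s}\iota v_s$. Consider this sum for every $i\in[n]$. The weights are martingales, so the $s$th summand has mean zero given the history up to the choice of $(G_s,\Pi_s)$. Its coordinates are at most $\zeta$, and it vanishes unless $i\in G_s$, which happens at most $np_i$ times.

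Give each new step one of $R+1$ colors, different from those of the undecided steps. Each step is then decided before the next one of its color begins, so the summands of one color are martingale differences. The exponential supermartingale from Hoeffding's lemma, with parameter $b=1/(n\zeta^2\log^2n)$, bounds each coordinate of their sum by
\[
\tfrac12b\zeta^2np_i+\frac{3\log n}b=\frac{p_i}{2\log^2n}+\tO(\delta^2),
\]
except with probability $2n^{-3}$. A union bound over $i$, colors and coordinates finishes the proof. \qed

\section{Proofs of Lemmas \ref{lem:N} and \ref{lem:L}}\label{app:K}

We first describe how property ii) is checked. Fix an array $A$ with $\|A\|=1$, and put
\[
q(z^n)=\sum_{i\ne j}\frac{A_{ij}(z_i,z_j)}{\lambda_i(z_i)\lambda_j(z_j)} .
\]
Then $\E q^2\lesssim1$ and $\ip{A}{\nabla^2\Phi_K(\lambda)}=\E[qH]$. Here $q$ is evaluated at the input, and $H$ is $fg^\top$ evaluated at the output of the kernel.

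Suppose that some input pairs have been revealed and the others still have the product law $\lambda$. Then $q$ has degree at most two in the others. Let $A_0,A_1,A_2$ be its coefficient arrays in the above form, so that $\|A_\bullet\|^2:=\sum_k\|A_k\|^2\lesssim\E[q^2\,|\,\text{revealed data}]$. Suppose also that the unrevealed letters pass through independent channels, each changing its letter with probability $\tO(\delta)$, and that the conditional output state is $\nu$. Each channel acts on $\V$ as the identity up to $\tO(\delta)$. Therefore
\begin{equation}\label{eq:test}
\E[qH\,|\,\text{revealed data}]=\sum_{k\le2}\ip{A_k}{\nabla^k\Phi(\nu)}+\tO(\delta\|A_\bullet\|).
\end{equation}

\subsection{Proof of Lemma \ref{lem:N}}

\emph{Moves.} For $\|a\|_\infty\le a_0$, the \emph{move $a$} at coordinate $j$ replaces the letter $x$ by $x'\ne x$ with probability
\[
\big(\tfrac\kappa2P_X(x)P_X(x')+J_a(x,x')\big)/\lambda_{j,X}(x),
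\]
and otherwise keeps $x'=x$. Put $\chi=\one_{x'}-\one_x$ and $\varphi^a(x)=\sum_{x'}J_a(x,x')(\one_{x'}-\one_x)/P_X(x)$. Since $J_a$ is antisymmetric, direct calculation gives
\begin{equation}\label{eq:move}
\begin{gathered}
\E\chi=a,\qquad \E[(\iota_X\chi)^{\otimes2}]=\kappa\sC_{XX},\\
\E[\iota_X\chi\otimes\xi]=-\tfrac\kappa2(\sC_{XX}+\sC_{XY})+\E[\iota_X\varphi^a(X)\otimes\xi]+\tO(\delta),
\end{gathered}
\end{equation}
where $\xi$ on the left is evaluated at the input pair. The move changes the law of the pair by $\iota_Xa-\frac\kappa2\omega$, plus an element of $\V_0$ of size $\tO(\delta)$.

\emph{The kernel.} Alice runs a process in continuous time $t\in[0,T]$, using $(G,\Pi)=(G_s,\Pi_s)$ on $(s-1,s]$. Let $r_i(t)=1/|G|$ for $i\in G$, and zero otherwise. Put $p_i(t)=\int_t^Tr_i$. Write $\gamma_i=p_ia_i^0+\beta_i(0)$, with $\|a_i^0\|_\infty\le a_0/3$ and $\beta_i(0)\lesssim\delta^2$. For a parameter $\vartheta=\tO(\delta^2)$ chosen below, put
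\[
B_i(t)=p_i(t)a_i^0+\beta_i(t),\qquad a_i(t)=a_i^0+\beta_i(t)/\vartheta+B_i(t).
\]
The vector $B_i$ is the shift of the $i$th marginal that is still owed.

Each unvisited $j\in\Lambda$ is visited at rate $r_j$. Alice then applies the move $a_j$ to it and adds $-\Pi_{ij}\chi$ to $\beta_i$ for all $i\ne j$. Between visits,
\[
\beta_i'=-r_i\beta_i/\vartheta+\sum_{j\ne i\text{ unvisited}}r_j\Pi_{ij}a_j .
\]
Thus $d\beta_i=-(r_i/\vartheta)\beta_i\,dt+dN_i$, where $N_i$ is a martingale. Alice aborts, keeping her current letters, if some $\|\beta_i\|_\infty$ reaches $a_0\vartheta/3$. Until then, all moves are well defined. At time $T$, she redraws each unvisited letter with probability $\vartheta$ from $\lambda_{i,X}+\beta_i(T)/\vartheta$.

The jumps of $\beta_i$ are at most $\zeta=\tO(1/n)$ in each entry. They occur at total rate at most one, and only while $r_i\ge1/n$. Put $b=(n\vartheta)^{-1/2}/\zeta$. Choose $\vartheta$ so large that $n\vartheta\ge1$, $b\vartheta\ge\log^2n$ and $\|\beta_i(0)\|_\infty\le a_0\vartheta/6$. For $y=b\beta_i(x)$, the drift of $\cosh y$ is at most $(r_i/\vartheta)(\cosh y-y\sinh y)\le r_i/\vartheta$. By optional stopping and a union bound, Alice aborts with probability at most $n^{-10}$. We stop all processes on this event. It contributes negligibly below, by boundedness in i) and by Cauchy--Schwarz in ii).

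\emph{An auxiliary state.} Reveal the whole input pair at each visit. Define $\mu(t)$ by making visited coordinates dead at their output pairs and setting, on the others,
\[
\mu_i(t)=\lambda_i+\iota_XB_i(t)-\tfrac\kappa2p_i(t)\omega .
\]
Then $\mu(0)=\lambda'$, and each visit is a jump $\Delta$. Given the history, the actual output state has the same marginals as $\mu(T)$ and differs from it by $\tO(\delta^2)$ in each coordinate. By Lemma \ref{lem:F}, $\Phi_K(\lambda)=\E\Phi(\mu(T))+\tO(\delta^2)$.

We compute the mean velocity of a live $\mu_i$, including jumps. The motion of $B_i$ and $p_i(t)$ contributes $r_i(-\iota_X(a_i-B_i)+\frac\kappa2\omega)$. A visit to $i$ contributes the opposite amount, plus $r_i$ times an element of $\V_0$ of size $\tO(\delta)$. Hence
\begin{equation}\label{eq:vel}
\text{the mean velocity of }\mu_i\text{ lies in }\V_0\text{ and is }\tO(\delta^3).
\end{equation}

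Next, $\sum_jr_j\E[\Delta\otimes\Delta]$ has off-diagonal entries $\tO(n^{-2})$, so \eqref{eq:iota} lets us replace $\Delta$ by
\[
\iota\Delta=(e_j-\Pi e_j)\otimes\iota_X\chi+e_j\otimes(\xi+\tO(\delta)).
\]
Use \eqref{eq:move} and $\Pi^2=\Pi$. The terms in $\sC_{XX}$ cancel, and we get
\begin{equation}\label{eq:second}
\tfrac12\sum_jr_j\E\,\nabla^2\Phi[\Delta,\Delta]=\ip{L_t(a^0+\beta/\vartheta)}{\nabla^2\Phi}+\text{error},
\end{equation}
where
\[
L_t(a)_{ij}=\Pi_{ij}r_j\big(\tfrac\kappa2\sC_{XY}-\E[\iota_X\varphi^{a_j}(X)\otimes\xi]\big).
\]
The error is $\tO(\delta^3)$, plus $\tO(n^{-2})$ for each dead coordinate missing from the sum over $j$. The expected number of dead coordinates is at most $2T$, so the error has expected norm $\tO(\delta^3)$.

\emph{Property i).} Put
\[
M(t)=\int_t^TL_{t'}(\bar a)\,dt',\qquad \bar a_j=a_j^0+\frac{\beta_j(t)}\vartheta\,e^{-(p_j(t)-p_j(t'))/\vartheta}.
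\]
This is affine in $\beta(t)$, and the coefficient of $\beta_j(t)$ in $M_{ij}(t)$ is $\tO(1/n)$. So $M(0)$ is the array in the lemma, with $\varphi_j=\varphi^{a_j^0}$, up to $\tO(\delta^2)$. Also, $M(t)$ has entries $\tO(\delta^3)$, jumps of norm $\tO(\delta^2)$, and mean velocity $-L_t(a^0+\beta/\vartheta)$.

Consider $\Phi(\mu(t))+\ip{M(t)}{\nabla^2\Phi(\mu(t))}$, and note that $\sum_jr_jw_j\lesssim\delta$. With $M$ held fixed, Lemmas \ref{lem:F} and \ref{lem:J} and \eqref{eq:vel} show that its drift is \eqref{eq:second}, up to $\tO(\delta^3)$. The motion of $M$ cancels the main term of \eqref{eq:second}. The simultaneous jump of $M$ and $\mu$, and the deletion of row and column $j$, each cost $\tO(\delta^2w_j)$ per visit. So the expected drift is $\tO(\delta^3)$. Integrating over $[0,T]$ proves i).

\emph{Property ii).} Let $A_k(t)$ be the coefficient arrays of $q$ given the history, and put $\Psi_t=\sum_k\ip{A_k(t)}{\nabla^k\Phi}$. Then $\Psi_0(\mu(0))=\ip{A}{\nabla^2\Phi(\lambda')}$. By \eqref{eq:test} and Lemma \ref{lem:F}, $\E[qH]=\E\Psi_T(\mu(T))+\tO(\delta)$.

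With the arrays held fixed, the drift of $\Psi_t(\mu(t))$ is $\tO(\delta^2\|A_\bullet\|)$, by Lemma \ref{lem:J} and \eqref{eq:vel}. Let $c_j$ be the norm of the entries of $A_\bullet$ that involve $j$, so that $\sum_jc_j^2\lesssim\|A_\bullet\|^2$. A visit to $j$ deletes these entries, at cost $\tO(c_jw_j)$. It also adds arrays of lower order and norm $\tO(c_j)$, whose mean over the input pair is zero. Evaluating them at the state before the jump costs $\tO(c_jw_j)$, and then they contribute nothing to the drift.

Since $\sum_jr_jc_jw_j\lesssim\delta^2\|A_\bullet\|$ and $\E\|A_\bullet(t)\|\lesssim1$, the total expected change is $\tO(T\delta^2)=\tO(\delta)$. Taking the supremum over $A$ proves ii). \qed

\subsection{Proof of Lemma \ref{lem:L}}
Center each $\varphi_{ij}$ under $\lambda_{j,X}$. This does not affect the claimed formula, since $\E\xi=0$. Alice picks a uniformly random subset $I\subseteq\Lambda$. For $i\notin I$, she computes $b_i=4\sum_{j\in I}\varphi_{ij}(x_j)$ and redraws the $i$th letter with probability $\eta_i=\ell_i\log n$ from $\lambda_{i,X}+b_i/\eta_i$. If one of these is not a distribution, she uses $b=0$ instead. By Hoeffding's inequality, this has probability at most $n^{-10}$.

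Reveal $I$ and the input pairs on it. Let $\nu$ be the conditional output state for $b=0$. Its coordinates are independent, and $\lambda'=\E\nu$ has the required form. The actual output state is $\nu+B$, where $B_i=b_i\times\lambda_{i,Y}$ for $i\notin I$, and $\|B\|\lesssim\delta$. Therefore
\[
\Phi_K(\lambda)=\Phi(\lambda')+\E\nabla\Phi(\nu)[B]+\tO(\delta^2).
\]
The event that $i\notin I$ and $j\in I$ has probability $1/4$. Averaging over the other coordinates shows that the middle term is $\ip{M}{\nabla^2\Phi(\lambda')}+\tO(\delta^2)$, where
\[
M_{ij}=\E_{Z\sim\lambda_j}\big[(\varphi_{ij}(X)\times\lambda_{i,Y})\otimes(\one_Z-\lambda_j)\big].
\]
This array has the stated properties, which proves i).

By \eqref{eq:test} and Lemma \ref{lem:F}, replacing $b$ by zero changes $\E[qH]$ by $\tO(\delta)$. For $b=0$, the kernel is a product of channels that change letters with probability $\tO(\delta)$. So \eqref{eq:test}, with nothing revealed, gives ii). \qed

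\end{document}
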